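# PARALLEL VARIABLE DISTRIBUTION WITH DIRECTIONS INDEPENDENT OF THE OBJECTIVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the "forget-me-not" directions of parallel variable distribution (PVD) must depend on the objective function when the constraints are inseparable. Existing theory for this case, beginning with Solodov [*SIAM J. Optim.*, 8 (1998), pp. 187–196], recomputes a projected gradient direction at every iteration. Consider constraints $Ax\in Q$, where $Q$ is closed and convex and the rank $m$ of $A$ is at most the number $p$ of processors. From $A$ alone we construct a balanced distribution of the variables and a single direction such that, for every objective with Lipschitz gradient, all accumulation points of PVD are stationary. For strongly convex objectives the rate is linear and depends neither on the conditioning of $A$ nor on the number of variables. If $p\ge 2m$ and the synchronization step solves a problem in $2p$ variables, it does not depend on $p$ either. When the distribution and direction may vary with the current point, convergence extends to smooth convex inequalities with a Slater point, at most $p$ of which are active at once. The bound $p$ cannot be replaced by $p+1$. For linear equations and a prescribed distribution, we characterize when a suitable direction exists. Finally, for synchronization by the best point, our dependence on $m$ and $p$ is of optimal order when $p-m\ge\sqrt{p\log p}$.

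**Key words.** parallel optimization, coupling constraints, linear convergence, volume maximization

**AMS subject classifications.** 90C30, 49M27, 65Y05

## 1. Introduction

This paper concerns the parallel solution of

$$\min_{x\in C} f(x), \tag{1.1}$$

with a smooth objective $f$ and a nonempty closed convex feasible set $C\subset\Re^n$. We begin by recalling the PVD method of Ferris and Mangasarian [5].

A *distribution* is a partition of $\{1,\dots,n\}$ into nonempty blocks $I_1,\dots,I_p$, one for each processor. It is *balanced* if no block has more than $s:=\lceil n/p\rceil$ elements. For $h\in\Re^n$, let $h_l\in\Re^n$ agree with $h$ on $I_l$ and vanish elsewhere. A *direction* $d\in\Re^n$ determines the $n\times p$ matrix $D:=(d_1,\dots,d_p)$ and the subspaces

$$V_l:=\{h_l+D\mu \mid h\in\Re^n,\ \mu\in\Re^p\},\qquad l=1,\dots,p.$$

A step in $V_l$ changes block $l$ freely and moves each other block $j$ along $d_j$. These restricted moves are the forget-me-not terms.

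**ALGORITHM 1.1 (PVD).** *Choose $x^0\in C$. For $i=0,1,\dots$, perform the following steps.*

• **Parallelization:** *Processor $l=1,\dots,p$ finds*

$$y^{i,l}\in\arg\min\{f(y)\mid y\in C\cap(x^i+V_l)\}. \tag{1.2}$$

• **Synchronization:** *Find $x^{i+1}\in C$ with*

$$f(x^{i+1})\le\min_l f(y^{i,l}). \tag{1.3}$$

We assume throughout that the subproblems (1.2) have solutions. The simplest synchronization takes the best of the points $y^{i,l}$. A stronger one solves a problem in at most $2p$ variables:

$$x^{i+1}\in\arg\min\{f(y)\mid y\in C\cap(x^i+W^i)\},\qquad W^i:=\operatorname{span}\{d_l,\ (y^{i,l}-x^i)_l\}_{l=1}^p. \tag{1.4}$$

Convergence for block-separable constraints was proved in [5], with no need for special directions. That paper also showed that PVD with $d=0$ can stall under the constraint $x_1+x_2\ge2$. Solodov [14] obtained convergence for general convex constraints by setting $d=r(x^i)$ at iteration $i$, where

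$$r(x):=x-P_C[x-\nabla f(x)].$$

Sagastizábal and Solodov [13] later allowed this projection to be approximate.

With $d=r(x^i)$, every subproblem contains a full projected gradient step, and the descent established in [14] is the descent of that step. Hence the analysis does not tell us whether the processors could overcome the coupling by themselves. Neither does the example of [5], where any $d$ with nonzero entries gives $V_1=V_2=\Re^2$. We are led to the following question.

*How many coupling constraints can $p$ processors handle if the direction is chosen without knowledge of $f$, and at what rate?*

The choice matters even for one constraint. Let $p=2$, $n=2s$, and consider

$$\min\ \tfrac12\|x\|^2\quad\text{subject to}\quad \langle e,x\rangle=0,$$

starting at $x^0=(e,-e)$, where $e$ denotes a vector of ones. If $d_1,d_2$ are coordinate vectors, a feasible step $z$ of either processor satisfies $|\langle x^0,z\rangle|\le2\|z\|$. It therefore reduces $f$ by at most the fraction $4/n$. If $d=(e,e)$, both processors return the solution. Thus giving all processors access to a few basic variables, as in reduced gradient methods, does not by itself yield progress independent of $n$.

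In section 2 we treat

$$C=\{x\mid Ax\in Q\},\qquad A\in\Re^{m\times n},\quad 1\le \operatorname{rank}A=m\le p, \tag{1.5}$$

with $Q$ closed and convex. We construct from $A$ a balanced distribution and a fixed direction whose performance is governed by

$$K:=\frac{6p}{p-m+1}. \tag{1.6}$$

Suppose $f$ is strongly convex with modulus $\sigma$ and $\nabla f$ has Lipschitz constant $L$. Then $O(pKL/\sigma)$ iterations halve the optimality gap under any synchronization (Theorem 2.2). With (1.4) and $p\ge2m$, $O(mL^2/\sigma^2)$ iterations suffice (Theorem 2.3). Theorem 2.4 covers smooth convex inequalities under the Slater condition, provided at most $p$ are active at once. There the construction is repeated at each iterate, still without using $f$.

In section 3 we give an exact criterion for linear equations and a prescribed distribution (Theorem 3.1). It implies that $p+1$ constraints can defeat every balanced distribution and every fixed direction. We also show that, for synchronization by the best point, the factor $pK$ is of optimal order when $p-m\ge\sqrt{p\log p}$ (Theorem 3.3).

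Several related results should be mentioned. Random block descent under linear coupling constraints is studied in [7, 8, 12]. In particular, Necoara and Takáč [8] show that the available feasible steps must span $\ker A$, and they obtain rates in terms of a matrix depending on $A$ and the sampling. The same spanning condition is familiar in subspace correction [2, 6], and deriving rates from a stable splitting is a standard technique of that field [16]. Our contribution is a splitting with a universal constant among the $p$ subspaces that PVD permits. To our knowledge, no earlier convergence theorem for PVD applied directly to inseparable constraints uses directions independent of the objective.

A few words on notation. Norms are Euclidean for vectors and spectral for matrices, and $P_C$ is the projection onto $C$. We write $f\in C_L^{1,1}(\Re^n)$ if $\nabla f$ is Lipschitz with constant $L$, in which case

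$$f(x+h)\le f(x)+\langle\nabla f(x),h\rangle+\tfrac L2\|h\|^2. \tag{1.7}$$

A point $x$ is *stationary* if $r(x)=0$. We use the standard inequality $\langle\nabla f(x),r(x)\rangle\ge\|r(x)\|^2$ for $x\in C$. When $f$ is strongly convex, $x^*$ is the solution of (1.1) and $f^*:=f(x^*)$.

## 2. Convergence of PVD with objective-independent directions

We choose the blocks and the direction together, by locally maximizing $\det(ADD^TA^T)$. Determinant exchange goes back to Fedorov [4]. It is known to select $p$ columns of $A$ that represent each other *single column* with coefficients of squared norm at most $m/(p-m+1)$; see [1, 9].

We need such a bound for all unit combinations of the columns in a block, while each block may supply only one vector. The additional device is an exchange that splits one block in two and dissolves another.

**THEOREM 2.1.** *Let $A\in\Re^{m\times n}$ have rank $m$, where $1\le m\le p\le n$. There exist a balanced distribution, a direction $d$, and a matrix $Z\in\Re^{n\times n}$ such that*

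$$AZ=0,\qquad ZD=0,\qquad \operatorname{range}(I-Z)\subset\operatorname{range}D, \tag{2.1}$$

*and, for all $h\in\Re^n$ and all $l$,*

$$\|Zh_l\|^2\le(K-1/p)\|h_l\|^2,\qquad \|Zh\|^2\le K(m+1)\|h\|^2. \tag{2.2}$$

*Moreover, for every $h\in\Re^n$ there are $v^l\in V_l$ with*

$$\frac1p\sum_{l}v^l=h,\qquad Av^l=Ah,\qquad \frac1p\sum_l\|v^l\|^2\le pK\|h\|^2. \tag{2.3}$$

*Proof.* The assertions depend only on $\ker A$, so we may take the rows of $A$ to be orthonormal. Call an $n\times p$ matrix $D$ *admissible* if its columns are unit vectors with disjoint supports of size at most $s$. Since $ps\ge n$, these supports extend to the blocks $I_l$ of a balanced distribution. For each admissible $D$ fix such an extension, and put

$$B=(b_1,\dots,b_p):=AD,\qquad G:=BB^T,\qquad \Phi(D):=\det G\le1.$$

When $\Phi(D)>0$, let $B^+:=B^TG^{-1}$ and

$$t_l:=\max\{\|B^+Au\|^2\mid \|u\|=1,\ u\text{ is supported in }I_l\}.$$

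Let $u^l$ attain this maximum. Note that $\|B^+a\|^2=a^TG^{-1}a$.

*Step 1: the exchanges.* Label the elements of $I_l$ by distinct nonzero vectors in a vector space over $\mathbb F_2$ with at most $2s$ elements. Let $S\subset I_l$ be the set on which a uniformly random linear functional equals one. Then $S$ takes at most $2s$ values, and the events $\{\alpha\in S\}$, $\alpha\in I_l$, are pairwise independent with probability $1/2$.

For each $l$ we allow two kinds of exchange.

(a) Replace $d_l$ by $u^l$.

(b) Choose $j\ne l$ and a value of $S$. Let $u'$ be the restriction of $u^l$ to $S$ and $d'$ the restriction of $d_l$ to $I_l\setminus S$. If both are nonzero, replace $d_j$ by $u'/\|u'\|$ and $d_l$ by $d'/\|d'\|$.

Both exchanges preserve admissibility. We perform them as long as one increases $\Phi$ by a factor greater than $\rho:=1+1/(2p)$.

To start, select $m$ columns of $A$, each as far as possible from the span of its predecessors. After $i$ selections, the squared distances of all columns to that span sum to $m-i$. The selected columns therefore have squared determinant at least $n^{-m}$. The corresponding coordinate vectors, with any $p-m$ others, form an admissible $D$ with $\Phi(D)\ge n^{-m}$. Hence the process ends after at most $m\log n/\log\rho\le3pm\log n$ exchanges. From now on $D$ is the final matrix and $\Phi:=\Phi(D)$.

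*Step 2: a bound for $t_l$.* Fix $l$, and write $u:=u^l$ and $a:=Au$. By the Cauchy–Binet formula,

$$(1+t_l)\Phi=\det(G+aa^T)$$

is the sum of the squared $m\times m$ minors of $(B,a)$. The minors that omit $a$ contribute $\Phi$. Those that contain $a$ and omit $b_l$ contribute at most $\rho\Phi$, by exchange (a). It remains to bound the contribution $\Sigma$ of the minors containing both. If $m=1$, then $\Sigma=0$, so suppose $m\ge2$.

For $j\ne l$, let $\Lambda_j(v,w)$ be the vector with entries $\det(Av,Aw,B_T)$. Here $T$ ranges over the $(m-2)$-element subsets of $\{1,\dots,p\}\setminus\{j,l\}$, and $B_T$ consists of the columns of $B$ indexed by $T$. The map $\Lambda_j$ is bilinear and vanishes when its arguments coincide. Expanding in coordinate vectors and using pairwise independence, we obtain

$$\mathbb E\,\Lambda_j(u',d')=\tfrac14\Lambda_j(u,d_l).$$

Consequently,

$$\tfrac14\|\Lambda_j(u,d_l)\|\le\mathbb E\|\Lambda_j(u',d')\|\le\sqrt{\rho\Phi}\ \mathbb E\big(\|u'\|\|d'\|\big)\le\tfrac12\sqrt{\rho\Phi},$$

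where the second inequality follows from the Cauchy–Binet formula applied to the outcome of exchange (b), and the third from $\mathbb E\|u'\|^2=\mathbb E\|d'\|^2=1/2$. Each minor counted in $\Sigma$ occurs in $\Lambda_j(u,d_l)$ for exactly $p-m+1$ indices $j$. Thus $(p-m+1)\Sigma\le4\rho(p-1)\Phi$, and

$$1+t_l+\frac1p\le1+\rho+\frac1p+\frac{4\rho(p-1)}{p-m+1}\le\frac{p(1+\rho)+1+4\rho(p-1)}{p-m+1}\le K. \tag{2.4}$$

*Step 3: a bound for $\sum_l t_l$.* The numbers $\tau_l:=b_l^TG^{-1}b_l$ sum to $m$. Exchange (a) and the determinant formula for a rank-two update give

$$\rho\ge\frac{\det(G-b_lb_l^T+aa^T)}{\Phi}=(1-\tau_l)(1+t_l)+(b_l^TG^{-1}a)^2.$$

Hence $t_l\le\rho-1+\tau_l(1+t_l)$, and (2.4) yields

$$\sum_l t_l\le\tfrac12+Km. \tag{2.5}$$

*Step 4: the splitting.* Define $Z:=(I-DB^+A)(I-DD^T)$. Then (2.1) holds because $BB^+=I$ and $D^TD=I$. The vector $w:=(I-DD^T)h$ is orthogonal to the range of $D$ and satisfies $\|w_l\|\le\|h_l\|$ for each $l$. Therefore

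$$\|Zh\|^2=\|w\|^2+\|B^+Aw\|^2\le\|h\|^2+\Big(\sum_l\sqrt{t_l}\,\|h_l\|\Big)^2.$$

Now (2.2) follows from (2.4), (2.5), and the Cauchy–Schwarz inequality.

Finally, put $v^l:=h-Zh+pZh_l$. By (2.1), $v^l\in V_l$ and $Av^l=Ah$. The mean of these vectors is $h$, and

$$\frac1p\sum_l\|v^l\|^2=\|h\|^2+p\sum_l\|Zh_l\|^2-\|Zh\|^2\le pK\|h\|^2. \qquad\square$$

*Remark 2.1.* The proof is constructive. Each search for an exchange requires $p$ leading singular vectors and at most $2sp^2$ determinants of order $m$. The result serves for all $f$ and all $Q$.

Property (2.3) says that any step is the average of $p$ steps, one available to each processor, all having the same effect on the constraints. Convergence follows readily.

**THEOREM 2.2.** *Let $C$ be given by (1.5) and let $f\in C^{1,1}_L(\Re^n)$. Let $\{x^i\}$ be generated by Algorithm 1.1 with the fixed distribution and direction of Theorem 2.1. Then every accumulation point of $\{x^i\}$ is stationary. If $f$ is bounded below on $C$, then $r(x^i)\to0$. If $f$ is strongly convex with modulus $\sigma$, then*

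$$f(x^{i+1})-f^*\le\Big(1-\frac{\sigma}{pKL}\Big)\big(f(x^i)-f^*\big). \tag{2.6}$$

*Proof.* Let $x^i+h\in C$ and take $v^l$ as in (2.3). Since $Av^l=Ah$, the point $x^i+v^l$ is feasible in the $l$th subproblem. Hence

$$f(x^{i+1})\le\frac1p\sum_l f(x^i+v^l)\le f(x^i)+\langle\nabla f(x^i),h\rangle+\frac{pKL}2\|h\|^2, \tag{2.7}$$

where the first inequality uses (1.2) and (1.3), and the second uses (1.7) and (2.3).

Taking $h=-\eta r(x^i)$ with $\eta=\min\{1,1/(pKL)\}$ gives

$$f(x^i)-f(x^{i+1})\ge\tfrac\eta2\|r(x^i)\|^2.$$

The nonincreasing sequence $\{f(x^i)\}$ converges if $f$ is bounded below on $C$ or if $\{x^i\}$ has an accumulation point. In either case $r(x^i)\to0$, and accumulation points are stationary because $r$ is continuous.

In the strongly convex case,

$$\langle\nabla f(x),y-x\rangle\le f(y)-f(x)-\tfrac\sigma2\|y-x\|^2\quad\text{for all }x,y. \tag{2.8}$$

Taking $h=\eta(x^*-x^i)$ with $\eta=\sigma/(pKL)$ in (2.7) proves (2.6). $\square$

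Estimate (2.6) credits each iteration with the work of only one processor. The second bound in (2.2) allows the contributions of all processors to be added.

**THEOREM 2.3.** *In the setting of Theorem 2.2, let $f$ be strongly convex with modulus $\sigma$ and let the synchronization be (1.4). Then*

$$f(x^{i+1})-f^*\le\Big(1-\frac{\sigma^2}{K^2(m+1)L^2}\Big)\big(f(x^i)-f^*\big).$$

*In particular, if $p\ge2m$, the contraction factor is at most $1-\sigma^2/(144(m+1)L^2)$.*

*Proof.* Let $x$ minimize $f$ on $C\cap(x^i+\operatorname{range}D)$. Replacing $x^i$ by $x$ changes neither the subproblems (1.2) nor the problem (1.4), and $f(x)\le f(x^i)$. So we may assume $x^i=x$.

If $x+h\in C$, then $x+h-Zh\in C\cap(x+\operatorname{range}D)$ by (2.1). Optimality of $x$ on this set gives

$$\langle\nabla f(x),Zh\rangle\le\langle\nabla f(x),h\rangle. \tag{2.9}$$

Put $h^l:=y^{i,l}-x$ and $\Delta:=\sum_l\big(f(x)-f(y^{i,l})\big)$. Take $h=x^*-x$ and $\eta=\sigma/(KL)$. The point $x+\eta Zh_l$ is feasible in the $l$th subproblem, so

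$$\Delta\ge-\eta\langle\nabla f(x),Zh\rangle-\frac{KL\eta^2}2\|h\|^2\ge\eta\big(f(x)-f^*\big), \tag{2.10}$$

where the first inequality follows from (1.7) and (2.2), and the second from (2.8) and (2.9).

Next let $w:=\sum_l(h^l)_l$. Then $\|w\|^2\le\sum_l\|h^l\|^2$. By (2.1), $Zw=\sum_lZh^l$ and $Zw\in W^i\cap\ker A$. Thus $x+\theta Zw$ is feasible in (1.4) for every $\theta>0$. Using (1.7), (2.2), (2.8), and (2.9) again, we find

$$f(x^{i+1})\le f(x)-\theta\Delta-\frac\theta2\big(\sigma-\theta LK(m+1)\big)\sum_l\|h^l\|^2.$$

Set $\theta=\sigma/(LK(m+1))$ and apply (2.10). The last assertion holds because $K\le12$ when $p\ge2m$. $\square$

We now turn to nonlinear constraints,

$$C=\{x\mid g_j(x)\le0,\ j=1,\dots,q\}. \tag{2.11}$$

Fix $1\le m\le\min\{p,q\}$. At $x\in C$, select $m$ constraints with the largest values $g_j(x)$. Choose an $m\times n$ matrix $A(x)$ of rank $m$ whose row space contains their gradients, and apply Theorem 2.1 to it. The distribution and direction now vary with $x$, but they remain independent of $f$.

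**THEOREM 2.4.** *Let $f\in C_L^{1,1}(\Re^n)$, and let the functions $g_j\in C_M^{1,1}(\Re^n)$ in (2.11) be convex. Suppose that at most $m\le p$ of them vanish at any point of $C$, and that $\max_jg_j(\hat x)=-\gamma<0$ for some $\hat x$. Let iteration $i$ of Algorithm 1.1 use the distribution and direction obtained from $A(x^i)$. Then every accumulation point of $\{x^i\}$ is stationary. If $f$ is strongly convex, then $f(x^i)\to f^*$ Q-linearly.*

*Proof.* Let $X\subset C$ be a compact set containing $\hat x$. Let $R>0$ bound its diameter, and let $H$ bound $\|\nabla f\|$ on $X$. If $q>m$, the $(m+1)$st largest of the values $g_j(x)$ is continuous and negative on $X$. Hence there is $\varepsilon>0$ such that, for each $x\in X$, the constraints not selected at $x$ hold within distance $\varepsilon$ of $x$. If $q=m$, any $\varepsilon$ will do.

Put $\beta:=2Mp^2K/\gamma$, and let

$$0<\eta\le\bar\eta:=\min\Big\{\frac12,\ \frac1{\beta R^2},\ \frac{\varepsilon}{2pR\sqrt K}\Big\}.$$

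Suppose $x=x^i\in X$, and let $y\in X$. Define

$$\delta:=\beta\eta^2\|y-x\|^2,\qquad h:=\eta(y-x)+\delta(\hat x-x).$$

Then $\delta\le\eta$ and $\|h\|\le2\eta\|y-x\|$. The point $x+h$ is a convex combination of $x$, $y$, and $\hat x$, so $g_j(x+h)\le-\delta\gamma$ for all $j$.

Take $v^l$ from (2.3) for the matrix $A(x)$. Since $\|v^l\|\le p\sqrt K\|h\|\le\varepsilon$, the unselected constraints hold at $x+v^l$. For a selected constraint,

$$g_j(x+v^l)\le g_j(x)+\langle\nabla g_j(x),h\rangle+\tfrac M2\|v^l\|^2\le g_j(x+h)+2Mp^2K\eta^2\|y-x\|^2\le0,$$

where the first inequality uses $A(x)v^l=A(x)h$ and the second uses convexity. Thus all points $x+v^l$ are feasible, and (2.7) holds. With $\Lambda:=\beta HR+2pKL$, it gives

$$f(x^{i+1})\le f(x^i)+\eta\langle\nabla f(x^i),y-x^i\rangle+\Lambda\eta^2\|y-x^i\|^2. \tag{2.12}$$

Given a convergent subsequence of $\{x^i\}$, let $X$ contain its terms and the corresponding points $y=x^i-r(x^i)$. For $\eta=\min\{\bar\eta,1/(2\Lambda)\}$, (2.12) gives $f(x^i)-f(x^{i+1})\ge\eta\|r(x^i)\|^2/2$ along the subsequence. As $\{f(x^i)\}$ is nonincreasing and converges, the limit of the subsequence is stationary.

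If $f$ is strongly convex, let $X$ contain $\{x\in C\mid f(x)\le f(x^0)\}$. Take $y=x^*$ and $\eta=\min\{\bar\eta,\sigma/(2\Lambda)\}$. Then (2.8) and (2.12) give $f(x^{i+1})-f^*\le(1-\eta)(f(x^i)-f^*)$. $\square$

*Remark 2.2.* The active gradients need not be linearly independent. Active bounds on individual variables do count toward $m$.

## 3. Limitations of objective-independent directions

We first suppose that the distribution is prescribed, with blocks of any size, and that $C=\{x\mid Ax=b\}$. The rank of $A$ is now unrestricted. For $J\subset\{1,\dots,p\}$, let $\nu(J)$ be the dimension of the space of vectors in the row space of $A$ that vanish outside the blocks in $J$. Then

$$m(J):=\nu(J)-\sum_{j\in J}\nu(\{j\})$$

counts the independent equations involving only the processors in $J$, apart from those private to one processor.

We use the defect form of Rado's theorem [10, 11]. It states that, for subspaces $E_1,\dots,E_p$ of a finite-dimensional space $E$, vectors $w^j\in E_j$ spanning $E$ exist if and only if $\sum_{j\notin J}E_j$ has codimension at most $|J|$ for every $J$.

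**THEOREM 3.1.** *Let $C=\{x\mid Ax=b\}\neq\emptyset$ and fix a distribution. If*

$$m(J)\le|J|\quad\text{for all }J\subset\{1,\dots,p\}, \tag{3.1}$$

*there is a fixed direction for which the conclusions of Theorem 2.2 hold for all $f\in C_L^{1,1}(\Re^n)$, with $K$ replaced by a constant depending on $A$ and the distribution.*

*If (3.1) fails, then for every $d$ and every $x\in C$ there is a function $f=\frac12\|\cdot-a\|^2$ for which $x$ is not stationary but is the unique solution of every subproblem (1.2) at $x^i=x$.*

*Proof.* Put $N:=\ker A$ and $S:=\sum_l(N\cap V_l)$. If $S=N$, there are linear maps $h\mapsto z^l\in N\cap V_l$ with $\sum_lz^l=h$ on $N$. The vectors $v^l=pz^l$ then satisfy (2.3) for $h\in N$ with some $K\ge1$, which is all that the proof of Theorem 2.2 requires. If $S\ne N$, take a nonzero $w\in N$ orthogonal to $S$. Then $a=x-w$ has the property in the second assertion. It remains to show that $S=N$ for some $d$ exactly when (3.1) holds.

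Let $N_J$ be the projection of $N$ onto the blocks in $J$. Write $N_j:=N_{\{j\}}$ and $U:=\bigoplus_jN_j\supset N$. We claim that

$$S=N\iff U=N+\operatorname{span}\{d_j\mid d_j\in N_j\}. \tag{3.2}$$

Suppose the right side holds, and let $h\in N$. Each $h_l$ lies in $U$, so $h_l=z^l+D\mu^l$ with $z^l\in N$. Then $z^l\in N\cap V_l$, and $h-\sum_lz^l\in N\cap\operatorname{range}D\subset S$. Hence $h\in S$.

Conversely, suppose $S=N$, and write $h\in N$ as $\sum_lz^l$ with $z^l\in N\cap V_l$. Then

$$h_l-z^l=\sum_{j\ne l}\big((z^j)_l-(z^l)_j\big)=D\mu$$

for some $\mu$. This vector lies in $U$, so $\mu_jd_j\in N_j$ for each $j$. Since the vectors $h_l$ span $U$, (3.2) follows.

By (3.2), we need vectors $d_j\in N_j$ whose images span $U/N$. The codimension of $N+\sum_{j\notin J}N_j$ in $U$ is $\sum_{j\in J}\dim N_j-\dim N_J$. Since $\dim N_J=\sum_{j\in J}|I_j|-\nu(J)$, this codimension equals $m(J)$. Rado's theorem completes the proof. $\square$

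**COROLLARY 3.2.** *Let $p<m\le n-\lceil n/p\rceil$, and suppose any $m$ columns of $A\in\Re^{m\times n}$ are linearly independent. Let $C$ be either $\{y\mid Ay=b\}$ or $\{y\mid Ay\le b\}$, and let $Ax=b$. For every balanced distribution and every $d$, there is $f=\frac12\|\cdot-a\|^2$ for which $x$ is not stationary but is the unique solution of every subproblem (1.2) at $x^i=x$.*

*Proof.* A nonzero vector in the row space has at least $n-m+1>s$ nonzero entries. Thus $\nu(\{j\})=0$ for all $j$, and (3.1) fails for $J=\{1,\dots,p\}$. This settles the case of equations.

For inequalities, take $w$ as in the preceding proof. Since $w$ is orthogonal to $V_l\cap\ker A$, there is $\theta>0$ such that $|\langle w,v\rangle|\le\theta\|Av\|$ for all $l$ and $v\in V_l$. Let $a=x-w+\theta A^Te$. If $v\in V_l$ and $Av\le0$, then

$$\langle\nabla f(x),v\rangle=\langle w,v\rangle+\theta\|Av\|_1\ge0.$$

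So $x$ solves every subproblem, uniquely by strong convexity. Yet $-w$ is a feasible descent direction. $\square$

For $p\ge2$, a Vandermonde matrix with $m=p+1$ and $n=3p$ satisfies these hypotheses. If the balanced distribution and the direction depend only on the constraints and the current point, the algorithm can then remain at a nonoptimal point forever, even with synchronization (1.4). The restriction $m\le p$ in Theorems 2.2 and 2.4 is therefore sharp.

Finally, we show that a slowdown as $m$ approaches $p$ is unavoidable for synchronization by the best point. We need two facts about matrices with independent standard Gaussian entries.

(G1) There are absolute constants $c_1,c_2,c_3>0$ such that, for $1\le j\le p/2$, the $j$th smallest singular value of a $p\times p$ matrix exceeds $c_1j/\sqrt p$ with probability at most $c_2\exp(-c_3j^2)$. This is due to Szarek [15]; see also [17, section 1].

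(G2) For $k\ge4$ and $t>0$, the smallest singular value of a $k\times4$ matrix is below $\sqrt k-2-t$ with probability at most $\exp(-t^2/2)$ [3, Theorem II.13].

**THEOREM 3.3.** *There are absolute constants $c>0$ and $p_0$ with the following property. Let $p\ge p_0$, $1\le m\le p$, and $n=5p$. There is $A\in\Re^{m\times n}$ of rank $m$ such that, for $C=\ker A$, $f=\frac12\|\cdot\|^2$, and every fixed balanced distribution and direction, some unit vector $x^0\in C$ gives*

$$\|x^i\|\ge\tfrac12\qquad\text{for all}\quad i\le\frac{c\,p^2}{p-m+\sqrt{p\log p}}.$$

*This holds for every synchronization (1.3) that chooses $x^{i+1}$ in the convex hull of $y^{i,1},\dots,y^{i,p}$.*

*Proof.* We may scale the nonzero $d_l$ to unit length. In constructing $x^0$ we replace any zero $d_l$ by a unit vector in its block. This only enlarges the spaces $V_l$, so estimate (3.4) below remains valid for the original ones.

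Each $z\in V_l$ is an orthogonal sum $u+D\mu$, with $u$ supported in $I_l$ and orthogonal to $d_l$. Suppose that, for some $\beta>0$ and all $l$ in a set $\mathcal L$ of at least $p/2$ blocks,

$$\|u\|\le\beta\|z\|\qquad\text{whenever } z=u+D\mu\in V_l\cap\ker A. \tag{3.3}$$

*Step 1: (3.3) implies slow convergence.* The vectors in $\ker A$ that are supported on the blocks in $\mathcal L$ and orthogonal to the range of $D$ form a subspace $Y$ of dimension at least $4|\mathcal L|-m\ge p$. A vertex $w$ of $Y\cap[-1,1]^n$ has at least $p$ entries equal to $\pm1$. Hence $\|w\|^2\ge p$, while $\|w_l\|^2\le5$. For $x^0:=w/\|w\|$ and every $l$, we obtain

$$|\langle x^0,z\rangle|=|\langle x^0_l,u\rangle|\le\beta\sqrt{5/p}\,\|z\|\qquad\text{for all } z\in V_l\cap\ker A. \tag{3.4}$$

Put $a_i:=\max_l\|y^{i,l}-x^i\|$. The subproblems are orthogonal projections, so $f(x^i)-f(x^{i+1})\ge a_i^2/2$ and $\sum_ia_i^2\le1$. By (3.4) and the assumption on the synchronization,

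$$\|x^T\|\ge\langle x^0,x^T\rangle\ge1-\beta\sqrt{5/p}\sum_{i<T}a_i\ge1-\beta\sqrt{5T/p}.$$

Thus $\|x^T\|\ge1/2$ for $T\le p/(20\beta^2)$. As (3.3) always holds with $\beta=1$, the theorem follows for $m<4p/5$.

For $m\ge4p/5$, put

$$k:=p-m+\Big\lceil\sqrt{21\,p\log p/c_3}\,\Big\rceil.$$

It suffices to find $A$ for which (3.3) holds with $\beta=9c_1\sqrt{k/p}$, for every balanced distribution and every direction with unit blocks. For large $p$ we have $64\le k\le m$ and $k\le p-m+k\le\min\{2k,p/2\}$.

*Step 2: one distribution and direction.* Let $A$ be standard Gaussian. Then $B=AD$ is distributed as the first $m$ rows of a standard Gaussian $p\times p$ matrix. Deleting rows does not increase the $i$th largest singular value. Apply (G1) with $j=p-m+k$. Except with probability $c_2\exp(-c_3k^2)$,

$$\|PAD\|\le2c_1k/\sqrt p, \tag{3.5}$$

where the rows of $P\in\Re^{k\times m}$ are orthonormal left singular vectors for the $k$ smallest singular values of $B$.

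Let the columns of $U_l\in\Re^{n\times4}$ be an orthonormal basis of the complement of $d_l$ in block $l$. Conditionally on $B$, the matrices $PAU_l$ are independent and standard Gaussian. By (G2) with $t=\sqrt k/4$, each has smallest singular value below $\sqrt k/2$ with probability at most $\exp(-k/32)$. Hence, except with probability $2^p\exp(-kp/64)$, at least $p/2$ blocks satisfy

$$\|PAu\|\ge\tfrac12\sqrt k\,\|u\|\qquad\text{for all }u\in\operatorname{range}U_l. \tag{3.6}$$

*Step 3: all distributions and directions.* The unit sphere of $\Re^5$ has a $p^{-2}$-net with at most $(3p^2)^5$ points. The number of pairs consisting of a balanced distribution and a direction with all blocks in this net is at most

$$p^{5p}(3p^2)^{5p}\le\exp(20p\log p).$$

By the choice of $k$, the conclusions of Step 2 hold for all these pairs with probability tending to one as $p\to\infty$, uniformly in $m$. Markov's inequality for the squared Frobenius norm gives $\|A\|\le5p$ with probability at least $4/5$. Fix $A$ of rank $m$ with all these properties.

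Given a balanced distribution and a matrix $D$ with unit columns, take its net approximation $D'$ and the matrix $P$ associated with $D'$. Since the blocks are disjoint, $\|D-D'\|\le p^{-2}$. For large $p$, (3.5) gives

$$\|PAD\|\le2c_1k/\sqrt p+5/p\le3c_1k/\sqrt p.$$

Let $\mathcal L$ be the set of blocks satisfying (3.6) for $D'$. If $u$ is a unit vector in a block $l\in\mathcal L$ and is orthogonal to $d_l$, then $|\langle u,d_l'\rangle|\le p^{-2}$. Therefore

$$\|PAu\|\ge\tfrac12\sqrt k\,(1-p^{-2})-5/p\ge\tfrac13\sqrt k.$$

Finally, if $l\in\mathcal L$ and $z=u+D\mu\in V_l\cap\ker A$, then $PAu=-PAD\mu$ and $\|\mu\|\le\|z\|$. The last two displays give $\|u\|\le9c_1\sqrt{k/p}\,\|z\|$, as required. $\square$

*Remark 3.1.* On these problems, Theorem 2.2 halves $\|x^i\|$ within $O(p^2/(p-m+1))$ iterations. The two bounds agree up to an absolute constant when $p-m\ge\sqrt{p\log p}$. We have not determined the exact order for smaller $p-m$. Theorem 3.3 does not apply to synchronization (1.4), and we do not know whether the factor $m+1$ in Theorem 2.3 is necessary.

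## 4. Concluding remarks

With a suitable balanced distribution, $p$ processors can handle $p$ coupling constraints without consulting the objective in the choice of directions, and in general they cannot handle $p+1$. For constraints of the form (1.5), one direction serves for the whole run, and the rate is unaffected by the number of variables or the conditioning of the constraints.

Our negative results concern directions that are fixed or are functions of the current point; they do not cover randomized or history-dependent rules. Projected gradient directions keep two advantages: they apply to every closed convex set, and their guaranteed decrease per iteration does not involve $m$ or $p$. The directions constructed here require no projection onto the feasible set.
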